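\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{url}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{Alg}{Algorithm}

\begin{document}
\title{Data Center Server Provision with Committed Sleep: An Exact Energy--Delay Law for Poisson Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a data center in which $N$ servers share one queue of Poisson requests, and a server must fix the length of its sleep when it falls asleep. Service and setup times may have any server-dependent distributions with finite means. We give an algorithm that uses no traffic statistics, and we solve the resulting system in closed form. For every $N$ and every parameter $V>0$, the waiting time of served requests is exactly exponential with mean $V$. The whole data center wastes power at most $K/V$, where $K$ is the largest mean energy of a single setup. The algorithm rejects a fraction of requests, given by an Erlang-type formula, which is exponentially small in $N$ for identical servers at a fixed utilization below one. For such servers we prove that $K/V$ is optimal, including the constant, in the worst case over job-size distributions as $N\to\infty$. The lower bound covers controllers that know all statistics, and permission to interrupt sleep reduces it by at most one half. Finally, for a known time-varying arrival rate and job-size distribution, with deterministic setups and unlimited identical servers, a variant keeps the queue-length distribution exactly constant in time.
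\end{abstract}

\section{Introduction}
\subsection{Overview}
Wei and Neely \cite{WN} model a data center as $N$ renewal systems coupled through their requests. Each server moves between an active state, several sleep modes, and a setup state that consumes power and serves nothing. Three features of their work motivate this paper:
\begin{itemize}
\item Committed sleep: A server chooses how long to sleep at the moment it goes to sleep. Nothing wakes it earlier.
\item Virtualization: The servers draw requests from one physical queue, while their sleep is governed by queues kept in software.
\item Unknown statistics: The controller is not told the arrival distribution.
\end{itemize}
Their algorithm has a cost gap of $\mathcal{O}(1/V)$ with queues of size $\mathcal{O}(V)$. Both the gap bound and the total backlog bound are sums over the $N$ servers. This leaves open how much power a large data center must actually waste in order to meet a delay target.

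The question is difficult for two reasons. First, a multi-server queue with general job sizes has no known closed-form solution even without setups, and asynchronous setups add a residual clock for each server. Second, a sharp lower bound has to use commitment. A committed controller can still adapt the length of each new sleep to everything it has seen, so its wake-ups are not independent of the queue.

We answer the question for Poisson traffic, in the worst case over job sizes. If one setup costs energy $K$, then a mean wait of $V$ costs wasted power $K/V$ for the entire data center. This is also the tradeoff of a single lightly loaded server taking exponential vacations.

\subsection{Related works}
The Lyapunov method of \cite{WN} is extended to general weakly coupled renewal systems in \cite{WN2}. These works give upper bounds and do not identify the optimal tradeoff.

The closest earlier results concern the \emph{staggered setup} queue, in which at most one server is in setup at a time. It is solved for exponential service and setup times by Artalejo, Economou and Lopez-Herrero \cite{AEL}. Gandhi, Harchol-Balter and Adan \cite{GHA} show in that case that the response time is the $M/M/k$ response time plus one setup time. A tradeoff that does not depend on the number of servers is thus implicit in their work for exponential distributions. Gandhi and Harchol-Balter \cite{GH} find that the decomposition is nearly exact for general job sizes with exponential setups. Carlsson and Eager \cite{CE} obtain further product forms with unlimited servers and exponential distributions. If setups were instantaneous, our algorithm would have the dynamics of the staggered queue, apart from a rejection rule used when every server is awake. With that rule, we obtain an exact solution for finitely many heterogeneous servers with general service and setup times.

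Policies that start a setup for each waiting request are solved for exponential distributions in \cite{RRR,PD}. Bounds are known for deterministic setups with exponential service \cite{WHW}, and for general distributions under Gittins scheduling \cite{HS}. The token scheme of \cite{TABS} makes the wait and the waste \emph{per server} vanish in a fluid limit. Our bound is on the total waste and holds for every $N$.

Our product form is in the tradition of quasi-reversible networks with triggered movement \cite{Kelly,Gelenbe,CMP}. The use of residual-life densities to prove insensitivity is classical (see \cite{Zachary}). We verify the product form directly. Adding capacity at a constant rate resembles the constant-order policy of inventory theory \cite{Goldberg}. For time-varying traffic we use the infinite-server offered load \cite{EMW}, which also underlies staffing rules that approximately stabilize performance \cite{FMMW}.

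\subsection{Contributions}
First, we give an exactly solvable algorithm with committed sleep (Theorem \ref{thm:exact}). For example, with 20-second setups and a target mean wait of 2 seconds, at most ten servers are in setup on average and none is idle. This holds for a thousand servers or a million, and for job sizes of infinite variance.

Second, for identical servers, we prove a lower bound against all policies (Theorem \ref{thm:lower}). It shows that $K/V$ is the asymptotic minimax value (Theorem \ref{thm:minimax}). The proof couples the data center to a reference queue and bounds what one committed sleep can gain against that queue.

Third, we extend the exact solution to known time-varying traffic, with deterministic setups and unlimited identical servers (Theorem \ref{thm:varying}).

Our setting differs from \cite{WN}: time is continuous, arrivals are Poisson, and sleep lengths are not capped. With heterogeneous servers we bound the power spent outside service, but do not optimize which server does the work. We do not claim optimality for each fixed job-size distribution. When jobs are short and regular, keeping a few spare servers awake can be cheaper.

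\section{Problem formulation}
\subsection{Front-end queue}
Requests arrive as a Poisson process of rate $\lambda>0$ and join one FIFO queue. The system starts with no requests. Let $Q(t)$ be the number waiting at time $t$, excluding those in service. A waiting request may be rejected. A server handles one request at a time without preemption, and the controller learns nothing about the size of a request before its service starts.

\subsection{Server model}
Server $n\in\{1,\ldots,N\}$ draws power $e_n$ when active, whether or not it is serving. It has a finite set $\mathcal{L}_n$ of sleep modes, and draws $g_n(\alpha)$ in mode $\alpha$. To leave mode $\alpha$ it performs a setup, which cannot be aborted, draws power $W_n(\alpha)$, and has mean duration $\tau_n(\alpha)$.

Let $g_n=\min_\alpha g_n(\alpha)$, and assume $e_n>g_n$ and $W_n(\alpha)>g_n$ for all $\alpha$. Call a mode \emph{deep} if $g_n(\alpha)=g_n$. The energy of one wake-up is
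\[
K_n=\min_{\alpha\text{ deep}}\,(W_n(\alpha)-g_n)\,\tau_n(\alpha).
\]
Let $\alpha_n^*$ attain this minimum. Let $F_n$ be the distribution of its setup time, with mean $\tau_n$. Let $G_n$ be the distribution of a service time on server $n$, with mean $s_n$. We write $\bar F_n$ and $\bar G_n$ for the tail functions, and drop the index $n$ when servers are identical.

\begin{assumption}
All service and setup times are positive and have finite means. Each is drawn independently of the past when it begins, and independently of the arrivals.
\end{assumption}

\begin{definition}
A policy is a causal, possibly randomized, rule for serving, rejecting, sleeping and waking. It is \emph{committed} if the length of each sleep is fixed when that sleep begins.
\end{definition}

\subsection{Performance objective}
For a nonnegative process $X(t)$, let
\[
\avg{X}=\limsup_{T\to\infty}\frac1T\int_0^T\expect{X(t)}dt .
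\]
If $P_n(t)$ is the power drawn by server $n$, the \emph{wasted power} is
\[
\overline P=\Big\langle\sum_{n=1}^N (P_n(t)-g_n)\,1\{n\text{ is not serving at }t\}\Big\rangle .
\]
For identical servers, $\overline P$ is the gap to an ideal data center that serves the same requests and sleeps deeply at all other times.

Let $\overline Q=\avg{Q}$, so that $\overline Q/\lambda$ is the mean wait by Little's law. Let $\overline R$ be the upper limit of the expected number of rejections in $[0,T]$ divided by $T$. Given $V>0$ and a small $\delta>0$, the problem is
\begin{equation}\label{problem}
\min~\overline P\quad\text{s.t.}\quad \overline Q\le\lambda V,\quad \overline R\le\lambda\delta .
\end{equation}

\section{An online control algorithm}
\subsection{Intuition on the algorithm design}
Each wake-up costs about $K$, so a waste of $K/V$ pays for wake-ups at total rate
\[
\nu=1/V .
\]
We therefore let all servers share one stream of wake-up times of rate $\nu$.

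A server looks at the queue whenever it finishes a request or a setup. If almost every request is served, the first kind of look occurs at rate $\lambda$, whatever the job sizes are. The queue then has input rate $\lambda$ and is looked at with rate $\lambda+\nu$. An $M/M/1$ queue with these rates has delay $1/\nu$, in which $\lambda$ has cancelled.

This is only a heuristic, since each completion is caused by an earlier removal from the same queue. Section \ref{sec:analysis} shows that its conclusion is nevertheless exact.

\subsection{Booking wake-up times}
The front end generates a Poisson process of rate $\nu$ in advance, independently of everything else. We call its points \emph{ticks}. Initially all servers are asleep and hold the first $N$ ticks.

\begin{Alg}~
\begin{itemize}
\item When server $n$ finishes a setup or a request, it takes the oldest waiting request, if there is one.
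\item If there is none, it books the earliest future tick that is not yet booked. It sleeps in mode $\alpha_n^*$ until that tick, and then starts its setup.
\item When an unbooked tick occurs, all waiting requests are rejected.
\end{itemize}
\end{Alg}

The policy is committed and uses neither $\lambda$ nor the $G_n$. The sleepers always hold the next ticks, in the order in which they fell asleep. They thus form a virtual FIFO queue whose head is woken at each tick. A tick is unbooked only when no server is asleep.

\section{Performance analysis}\label{sec:analysis}
The state has two parts. The \emph{waiting room} is the set of ages of the waiting requests. The \emph{configuration} consists of the ordered list $\sigma$ of sleepers and, for each other server $n$, its phase (setup or busy) and the time $x_n$ left in that phase. Future ticks do not affect this state until they occur, so it is a Markov process. Error terms between measures below are in total variation.

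\subsection{Key features of the waiting room}
Let $Y$ be exponential with rate $\nu$. Let $\omega$ be the law of the set of points that an independent Poisson process of rate $\lambda$ places in $(0,Y)$. Put $r=\lambda/(\lambda+\nu)$. Let $\delta_\emptyset$ be the unit mass at the empty room. Let $U_h$ be the kernel that ages the room by $h$ and adds the arrivals of that period.

\begin{lemma}\label{lem:room}
The law $\omega$ has the following properties.
\begin{enumerate}
\item[(a)] The room holds $q$ requests with probability $(1-r)r^q$. Given that it is nonempty, the largest age is exponential with mean $V$.
\item[(b)] Restricting $\omega$ to nonempty rooms and deleting the oldest request gives the measure $r\omega$.
\item[(c)] $e^{-\nu h}\,\omega U_h=\omega-\nu h\,\delta_\emptyset+\mathcal{O}(h^2)$ as $h\to0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Scan ages upward from zero. The distance to the next Poisson point or to $Y$ is exponential with rate $\lambda+\nu$. Independently, it leads to a Poisson point with probability $r$. The ages are therefore the first $Q$ partial sums of i.i.d.\ exponentials, where $Q$ is an independent geometric variable. Given $Q\ge1$, the last sum is exponential with rate $(1-r)(\lambda+\nu)=\nu$. This proves (a), and (b) follows from $\Pr[Q=q+1]=r\Pr[Q=q]$.

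The law $\omega U_h$ is obtained by replacing $Y$ with $Y+h$, which has the law of $Y$ given $Y>h$. Given $Y\le h$, the room is empty with probability at least $1-\lambda h$. Splitting $\omega$ over these two events proves (c).
\end{IEEEproof}

\subsection{Product-form stationary distribution}
Define a finite measure on configurations by
\begin{equation}\label{measure}
m=V^{|\sigma|}\prod_{n\text{ in setup}}\bar F_n(x_n)\,dx_n\prod_{n\text{ busy}}\lambda V\bar G_n(x_n)\,dx_n ,
\end{equation}
and let $|m|$ be its total mass.

\begin{lemma}\label{lem:product}
The product law $\pi=\omega\otimes m/|m|$ is stationary under Algorithm 1.
\end{lemma}

The proof is given in Appendix A. The next lemma, proved in Appendix B, turns stationary values into time averages.

\begin{lemma}\label{lem:ergodic}
The stationary process with law $\pi$ is ergodic, and the initial state of Algorithm 1 has positive mass under $\pi$.
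\end{lemma}

\subsection{Exact delay, rejection rate and power}
Let $A_n=\lambda s_n+\tau_n/V$, and define
\begin{equation}\label{erlang}
B=\left(\int_0^\infty e^{-z}\prod_{n=1}^N\Big(1+\frac z{A_n}\Big)dz\right)^{-1}.
\end{equation}
For identical servers this is Erlang's loss formula for $N$ servers with offered load $\lambda s+\tau/V$.

\begin{theorem}\label{thm:exact}
For every $N$, $\lambda$ and $V$, Algorithm 1 has the following properties with probability 1.
\begin{enumerate}
\item[(a)] The empirical distribution of the waits of served requests converges to the exponential distribution with mean $V$. The time average of $Q(t)$ converges to $\lambda V$.
\item[(b)] The fraction of rejected requests converges to $B$.
\item[(c)] The time average wasted power converges to a constant that is at most $(1-B)\max_nK_n/V$, with equality if all $K_n$ are equal.
\end{enumerate}
The same limits give $\overline Q$, $\overline R/\lambda$ and $\overline P$. Moreover, if $\rho_V:=(\sum_n1/A_n)^{-1}<1$, then
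\begin{equation}\label{Bbound}
B\le\exp\left(-\frac{(1-\rho_V)^2\min_nA_n}{2\rho_V}\right).
\end{equation}
For identical servers the right side is $e^{-(1-\rho_V)^2N/2}$.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:ergodic} and the ergodic theorem, time averages and event rates converge to their stationary values, almost surely and in mean. This remains true after conditioning on the initial state. It suffices to compute under $\pi$.

By item 4 in Appendix A, the probability that a request with age in a set $J$ enters service during $(0,h]$ is
\[
C\,h\,\omega(\text{nonempty, largest age}\in J)+o(h),
\]
where $C>0$ does not depend on $J$. Two entries have probability $o(h)$, so by Korolyuk's theorem the coefficient of $h$ is the stationary rate of such entries. Lemma \ref{lem:room}(a) now gives (a), since $r/(1-r)=\lambda V$.

In \eqref{measure}, a server that is not asleep has total weight $\tau_n+\lambda Vs_n=VA_n$. A set $S$ of sleepers has $|S|!$ orderings. Hence
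\[
|m|=V^N\sum_S|S|!\prod_{n\notin S}A_n=V^N\int_0^\infty e^{-z}\prod_n(z+A_n)\,dz,
\]
and $\pi(\sigma=\emptyset)=B$. The room is independent of the configuration, so requests are rejected at rate $\nu B\cdot\lambda V=\lambda B$. This proves (b).

Power is wasted only in setup. By \eqref{measure},
\[
\pi(n\text{ in setup})=\frac{\tau_n}{V}\,\pi(n\text{ is first in }\sigma).
\]
Thus $\overline P=V^{-1}\sum_nK_n\,\pi(n\text{ is first in }\sigma)$. These probabilities sum to $1-B$, which proves (c).

Finally, the product in \eqref{erlang} increases in $z$. Integrating over $[z,\infty)$ and using $\log(1+u)\ge u-u^2/2$ gives, for every $z\ge0$,
\[
\log\frac1B\ge-z+\frac z{\rho_V}-\frac{z^2}{2\rho_V\min_nA_n}.
\]
Taking $z=(1-\rho_V)\min_nA_n$ yields \eqref{Bbound}.
\end{IEEEproof}

\section{Optimality via a reference queue}
In this section the servers are identical. A competing policy may know all distributions, keep servers idle, and use every sleep mode.

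\subsection{A lower bound for all policies}
Let $\gamma>0$ be the smallest of $e-g$, the numbers $W(\alpha)-g$, and the numbers $g(\alpha)-g$ for modes that are not deep.

Suppose each request is independently \emph{tracked} with probability $p\in(0,1]$. A tracked request has an exponential service time of rate $\mu$. The other requests have any service distribution, and $a_0$ denotes their arrival rate times their mean service time. The controller does not see which waiting requests are tracked. The case $p=1$, $a_0=0$ is exponential service. Put
\[
\lambda_1=p\lambda,\qquad a=\lambda_1/\mu,\qquad L=\lambda_1V .
\]

\begin{theorem}\label{thm:lower}
Consider a policy with $\overline Q\le\lambda V$, and let
\[
\eta=\frac{1+a_0+K/(\gamma V)}{L}+\frac{2L}{\sqrt a}+\frac{2L^2}{a}+2V\overline R .
\]
If the policy is committed, then
\begin{equation}\label{lower1}
\overline P\ge\frac KV\,(1-6\sqrt\eta).
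\end{equation}
Whether or not it is committed,
\begin{equation}\label{lower2}
\overline P\ge\frac K{2V}\,(1-6\sqrt\eta).
\end{equation}
\end{theorem}

The proof, in Appendix C, drives an $M/M/1$ queue with the arrivals and departures of the data center. A function of its length serves as a price for capacity. To keep its own queue short, a policy has to wake servers at higher prices than those at which it put them to sleep. Over a sleep whose length is fixed in advance, the price rises by at most $L$ in expectation. This forces wake-ups at rate nearly $1/V$.

For exponential service, Theorem \ref{thm:lower} shows that Algorithm 1 is nearly optimal whenever $1+K/(\gamma V)\ll\lambda V\ll\sqrt a$ and the rejection budget satisfies $B\le\delta\ll1/(\lambda V)$.

\subsection{The minimax law}
Fix the server type, the target $V$, and a utilization $\rho\in(0,1)$. Measure time in mean service times and let $\lambda=\rho N$. Let $P_N^*(G)$ be the infimum in \eqref{problem} over committed policies designed for the service distribution $G$, with $\delta=N^{-2}$.

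\begin{theorem}\label{thm:minimax}
There is a constant $C$, depending only on the server type, $V$ and $\rho$, such that for all large $N$,
\[
\frac KV\,(1-CN^{-1/8})\le\sup_{G\text{ of mean }1}P_N^*(G)\le\frac KV .
\]
Algorithm 1 meets the upper bound for all $G$ simultaneously. Without the restriction to committed policies, the lower bound holds with $K/(2V)$ in place of $K/V$.
\end{theorem}
\begin{IEEEproof}
Here $\rho_V=\rho+\tau/(VN)$. By \eqref{Bbound}, $B\le N^{-2}$ for large $N$, uniformly in $G$. Theorem \ref{thm:exact} then gives the upper bound.

For the lower bound take $p=N^{-3/4}$. Let the untracked requests be exponential with mean $1/\lambda$, so that $a_0=1-p$. Choose $\mu$ so that $a=\lambda-a_0$. The mean service time is then $(a_0+a)/\lambda=1$. We have $L=\rho VN^{1/4}$, $a\ge\rho N-1$ and $\overline R\le\rho/N$. Hence $\eta=\mathcal{O}(N^{-1/4})$, and Theorem \ref{thm:lower} applies.
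\end{IEEEproof}

\section{Time-varying traffic}
\subsection{Modified algorithm}
Now let the Poisson arrivals have a bounded, uniformly continuous rate $\lambda(t)$, which vanishes for $t\le0$. There are unlimited identical servers with deterministic setup time $\tau$. The controller knows $\lambda(\cdot)$ and the distribution of a service time $S$. Define
\[
a(t)=\expect{\int_{t-S}^t\lambda(u)\,du},\qquad d(t)=\expect{\lambda(t-S)} .
\]
These are the mean occupancy and the departure rate of the $M_t/G/\infty$ queue, and $a'=\lambda-d$. For a target queue length $L>0$, put $c(t)=(1+1/L)\lambda(t)$. We change Algorithm 1 in three ways.
\begin{itemize}
\item Ticks occur at rate $\nu(t+\tau)$ for $t\ge-\tau$, so that setups end at rate
\[
\nu(t)=(c(t)-d(t))^+=\big(\lambda(t)/L+a'(t)\big)^+ .
\]
\item A server finishing a request at time $t$ looks at the queue with probability $\min\{1,c(t)/d(t)\}$, and otherwise goes to sleep.
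\item The queue starts with a geometric number of place-holder requests, with mean $L$. They are served like real requests.
\end{itemize}

\subsection{Performance guarantee}
\begin{theorem}\label{thm:varying}
Under the modified algorithm, at every time $t\ge0$, $Q(t)$ is geometric with mean $L$. It is independent of the number of busy servers, which is Poisson with mean $a(t)$.
\end{theorem}

The proof is given in Appendix D. Suppose that $\lambda(t)$ has time average $\bar\lambda>0$, take $L=\bar\lambda V$, and suppose that $a'(t)\ge-\lambda(t)/L$ for all $t$. The expected number of setups ending by time $T$ is then $a(T)+L^{-1}\int_0^T\lambda(t)\,dt$. Since $a$ is bounded, the mean wait is $V$ and the wasted power is again $K/V$. Following such a load costs nothing extra.

\begin{remark}\label{rem:half}
The constant $1/2$ in \eqref{lower2} is attained in an idealized system with constant $\lambda$, unlimited servers, and instantaneous setups of energy $K$. Let a free server take the oldest request, or sleep if there is none. Wake a server whenever an arrival finds $H=\lfloor2\lambda V\rfloor$ requests waiting. Appendix D shows that this system has a stationary law in which $Q$ is uniform on $\{0,\ldots,H\}$. Its mean wait is $H/(2\lambda)\le V$, and its wasted power is $K\lambda/(H+1)\le K/(2V)$.
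\end{remark}

\section{Conclusions}
When sleeping servers share one Poisson stream of wake-up times, a data center with Poisson arrivals and general service and setup times has a product-form stationary law. It achieves mean wait $V$ with wasted power at most $K/V$ and an explicit rejection probability. For many identical servers, no committed policy has a better leading constant in the worst case over job sizes. Two questions remain open here: how to keep these guarantees while favoring the most efficient servers, and how to follow a time-varying rate that is not known.

\section*{Appendix A--- Proof of Lemma \ref{lem:product}}
Let $\mathsf{P}_h$ be the transition kernel. We show that
\begin{equation}\label{onestep}
(\omega\otimes m)\mathsf{P}_h=\omega\otimes m+o(h).
\end{equation}
This suffices, because Markov kernels contract total variation, and so $\|\pi\mathsf{P}_t-\pi\|\le j\|\pi\mathsf{P}_{t/j}-\pi\|\to0$ as $j\to\infty$.

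Let $m_{-n}$ be the measure \eqref{measure} for the servers other than $n$. Restricting $m$ to the event that $n$ is first in $\sigma$ gives $Vm_{-n}$ on the other servers. The same holds for the event that $n$ is last.

Let $m_h$ be obtained from $m$ by evaluating every tail function at $x_n+h$. Let $m_h^{n,\mathrm{s}}$ be the measure in which the other servers follow $m_{-n}$ and $n$ is in setup with density $\bar F_n(x)-\bar F_n(x+h)$. Define $m_h^{n,\mathrm{b}}$ likewise, with $n$ busy and density $\lambda V(\bar G_n(x)-\bar G_n(x+h))$. These densities are nonnegative and have integral $\mathcal{O}(h)$. Expanding the products in \eqref{measure} gives
\begin{equation}\label{expand}
m=m_h+\sum_n\big(m_h^{n,\mathrm{s}}+m_h^{n,\mathrm{b}}\big)+\mathcal{O}(h^2).
\end{equation}
For any positive random variable $S$, Fubini's theorem gives, on $x>0$,
\begin{equation}\label{fresh}
\int_0^h\Pr[u+S-h\in dx]\,du=\Pr[x<S\le x+h]\,dx .
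\end{equation}

Start from $\omega\otimes m$. Call a tick, or the end of a setup or service, an \emph{event}. Paths with two or more events in $(0,h]$ have mass $o(h)$. Indeed, the initial residual times have bounded densities, and a newly drawn duration is at most $h$ with probability $o(1)$.

Paths with one event have mass $\mathcal{O}(h)$. On them we may ignore arrivals, the aging of the room, and the decrease of the other servers' residual times. By Lemma \ref{lem:room}(c) and \eqref{expand}, the resulting error is $\mathcal{O}(h^2)$. Up to $o(h)$, the state at time $h$ receives the following contributions.

\begin{enumerate}
\item No event occurs. By Lemma \ref{lem:room}(c), this contributes
\[
e^{-\nu h}\omega U_h\otimes m_h=\omega\otimes m_h-\nu h\,\delta_\emptyset\otimes m+o(h).
\]

\item A tick wakes server $n$. The other servers have measure $Vm_{-n}$, and the tick has density $\nu=1/V$. By \eqref{fresh}, this contributes $\omega\otimes m_h^{n,\mathrm{s}}$.

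\item An unbooked tick empties the room. This contributes $\nu h\,\delta_\emptyset\otimes m|_{\sigma=\emptyset}$.

\item Server $n$ finishes a setup or service at time $u\in(0,h]$. The density in $u$ is
\[
\bar F_n(u)+\lambda V\bar G_n(u)=1+\lambda V+o(1),
\]
and the rest of the state has measure $\omega\otimes m_{-n}$.

If the room is nonempty, $n$ takes a request. By Lemma \ref{lem:room}(b), \eqref{fresh} and $(1+\lambda V)r=\lambda V$, this contributes $\omega\otimes m_h^{n,\mathrm{b}}$.

If the room is empty, $n$ joins the end of $\sigma$. Since $(1+\lambda V)(1-r)=1$, this contributes $\nu h\,\delta_\emptyset\otimes m|_{n\text{ last}}$.
\end{enumerate}

The events $\{\sigma=\emptyset\}$ and $\{n\text{ last}\}$, $1\le n\le N$, partition the configurations. The terms containing $\delta_\emptyset$ therefore cancel. By \eqref{expand}, the remaining terms sum to $\omega\otimes m+o(h)$. This proves \eqref{onestep}.

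\section*{Appendix B--- Proof of Lemma \ref{lem:ergodic}}
Call a state \emph{quiet} if the room is empty and all servers are asleep. There is one quiet state for each order $\sigma$, and each has mass $(1-r)V^N/|m|>0$.

From any state a quiet state is reached with positive probability. It suffices that one tick occurs if all servers are asleep, and that no further tick and no arrival occurs until the work present is finished.

Next we show that the quiet states communicate. Let $N\ge2$ and label the servers so that the order is $(1,\ldots,N)$. One tick with no arrival leads to the order $(2,\ldots,N,1)$. The following also has positive probability:
\begin{itemize}
\item A tick wakes server 1, and single arrivals keep it busy.
\item A second tick wakes server 2, which ends its setup strictly inside a service period of server 1.
\item No request arrives during that service period, and there is no third tick before it ends.
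\end{itemize}
Server 2 then falls asleep before server 1, giving the order $(3,\ldots,N,2,1)$. These two moves generate a cyclic shift and an adjacent transposition, and hence every order.

Thus a fixed quiet state $x^*$ is reached from every state with positive probability, and the process stays there for a positive time. For a shift-invariant event $E$, let $\phi(x)=\Pr_x[E]$. In a stationary Markov process, $\phi$ evaluated at the state equals $1_E$ almost surely at all rational times. Hence $\phi(x)=\phi(x^*)$ for $\pi$-almost every $x$, and $E$ has probability 0 or 1.

\section*{Appendix C--- Proof of Theorem \ref{thm:lower}}
Put $\epsilon=\sqrt\eta$. We may assume $\epsilon<1/6$ and $\overline P\le K/V$, since otherwise there is nothing to prove.

\subsection*{Step 1: Accounting}
Let $q(t)$ and $b(t)$ count the tracked requests waiting and in service, and let $X=q+b$. Whether a request is tracked has no effect before it enters service. Hence $\expect{q(t)}=p\,\expect{Q(t)}$, and $\avg q\le L$.

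An \emph{episode} is a deep sleep together with the setup that follows it. Let $k(t)$ count the servers that are not in an episode, and set
\[
Z=X-k,\qquad I=k-b .
\]
Then $Z=q-I$, so $Z^+\le q$ and $Z^-\le I$. A server counted in $I$ either serves an untracked request or wastes power at least $\gamma$. Therefore
\begin{equation}\label{idle}
\avg I\le a_0+K/(\gamma V).
\end{equation}

Let $\bar\nu$ be the upper limit of the expected number of episodes begun in $[0,T]$, divided by $T$. All but at most $N$ of the episodes begun by any time have also begun their setups by then. Fix $u>0$. Each such setup begun by time $T-u$ wastes, within $[0,T]$, expected energy at least
\[
\min_{\alpha\text{ deep}}(W(\alpha)-g)\,\expect{\min\{\text{setup time of }\alpha,\,u\}} .
\]
Letting $T\to\infty$ and then $u\to\infty$ gives $\overline P\ge K\bar\nu$. It remains to bound $\bar\nu$ from below.

Since $\avg q<\infty$, there are times $T_j\to\infty$ along which $\expect{q(T_j)}$ is bounded. As $|Z|\le q+N$, any process bounded by a constant times $1+|Z|$ has expected change $o(T_j)$ over $[0,T_j]$.

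Below, \emph{drift} means the expected rate of change caused by tracked arrivals and departures and by moves of the reference queue of Step 3. Rejections and the starts and ends of episodes are counted separately, after any arrival or departure at the same instant.

\subsection*{Step 2: The departure rate is close to $\lambda_1$}
Let $\Delta=\avg{|\lambda_1-\mu b|}$ and $\varphi(x)=\sqrt{a+(x-a)^2}$. Then $|\varphi'|\le1$, $0\le\varphi''\le1/\sqrt a$, and
\[
(x-a)\varphi'(x)=\varphi(x)-a/\varphi(x)\ge|x-a|-\sqrt a .
\]
Since $\lambda_1-\mu b=\mu(a-X)+\mu q$, the drift of $\varphi(X)$ is at most
\[
-\mu|X-a|+\mu\sqrt a+\mu q+\frac{\lambda_1+\mu b}{2\sqrt a}.
\]
A rejection increases $\varphi(X)$ by at most 1. Departures cannot outnumber arrivals, so $\avg{\mu b}\le\lambda_1=\mu a$. Averaging and using $\varphi\ge0$ gives
\[
\mu\avg{|X-a|}\le2\mu\sqrt a+\mu L+\overline R .
\]
Hence $\Delta\le2\mu\sqrt a+2\mu L+\overline R$. Combining this with $\mu V=L/a$ and \eqref{idle}, we obtain
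\begin{equation}\label{errors}
\frac{1+\avg I}{L}+V(\Delta+\overline R)\le\epsilon^2 .
\end{equation}

\subsection*{Step 3: The reference queue}
Generate tracked departures from a unit-rate Poisson process of points $(t,u)\in(0,\infty)^2$. At a point with $u\le\mu b(t-)$, a uniformly chosen tracked request in service departs.

Let $\theta=1/L\le\epsilon^2$. Define a reference queue $\xi(t)$ as follows. At each tracked arrival it increases by one, independently with probability $1-\theta$. At each point with $u\le\lambda_1$ it decreases by one, unless it is zero. This is an $M/M/1$ queue that the policy does not affect. Start it independently in its stationary law $\Pr[\xi=j]=\theta(1-\theta)^j$, whose mean is at most $L$.

Define $0<w<z<1$ by
\[
(1-\theta)z=1-(1+\epsilon)\theta,\qquad(1-\theta)w=1-\theta/\epsilon .
\]
Let $\psi(j)=z^{j+1}-w^{j+1}$, so that $\psi(-1)=0$, and let $f(j)=\sum_{l=0}^{j-1}\psi(l)$. Then $f$ is nondecreasing and 1-Lipschitz, and
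\[
0\le f\le\frac1{1-z}\le\frac L\epsilon .
\]
The drift of $f(\xi)$ at $\xi=j\ge0$ is
\begin{align*}
\beta(j)&=\lambda_1\big[(1-\theta)\psi(j)-\psi(j-1)\big]\\
&=\lambda_1\theta\big[w^j/\epsilon-(1+\epsilon)z^j\big],
\end{align*}
which lies in $[-(1+\epsilon)\lambda_1\theta,\ \lambda_1\theta/\epsilon]$. Also, by stationarity,
\begin{equation}\label{cov}
(1-\theta)\expect{\psi(\xi)}=\expect{\psi(\xi-1)}=\frac1{1+\epsilon}-\epsilon\ge1-2\epsilon .
\end{equation}

\subsection*{Step 4: Committed policies}
Consider $\Phi=f(\xi)Z$. The processes $\xi$ and $Z$ rise together at rate $(1-\theta)\lambda_1$. When $\xi>0$ they fall together at rate $\min\{\lambda_1,\mu b\}$. The drift of $\Phi$ is therefore
\begin{multline*}
f(\xi)(\lambda_1-\mu b)+\beta(\xi)Z\\
+(1-\theta)\lambda_1\psi(\xi)+\min\{\lambda_1,\mu b\}\psi(\xi-1).
\end{multline*}
Using \eqref{cov} and $0\le\psi\le1\le L/\epsilon$, its expectation is at least
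\begin{multline}\label{drift}
2\lambda_1(1-2\epsilon)-(1+\epsilon)\frac{\lambda_1}{L}\expect q\\
-\frac{\lambda_1}{\epsilon L}\expect I-\frac L\epsilon\expect{|\lambda_1-\mu b|}.
\end{multline}

A rejection lowers $\Phi$ by at most $L/\epsilon$. An episode raises $\Phi$ by $f(\xi(s))$ at its start $s$, and lowers it by $f(\xi(s'))$ at its end $s'$. Since $f\ge0$, an episode begun in $[0,T]$ causes a net decrease within $[0,T]$ of at most
\[
f(\xi(s+u))-f(\xi(s)),\qquad u=\min\{s',T\}-s .
\]
Let $\xi^0$ be a copy of the reference queue that starts empty at time $s$ and uses the same input. Then $\xi(s+u)\le\xi(s)+\xi^0(s+u)$. So the net decrease is at most $\xi^0(s+u)$.

This is the only place where commitment is used. The sleep length is known at the stopping time $s$, and the setup time is drawn independently. Given the history up to $s$, the length $u$ is thus independent of $\xi^0$. An $M/M/1$ queue started empty is stochastically smaller than its stationary version. Hence the conditional expectation of $\xi^0(s+u)$ is at most $L$.

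Episodes in progress at time 0 lower $\Phi$ by at most $NL/\epsilon$ in total. Integrating \eqref{drift} over $[0,T_j]$, adding the jumps, and dividing by $T_j$ gives in the limit
\[
2\lambda_1(1-2\epsilon)\le(1+\epsilon)\lambda_1+\frac{\lambda_1\avg I}{\epsilon L}+\frac L\epsilon(\Delta+\overline R)+L\bar\nu .
\]
Divide by $\lambda_1=L/V$ and apply \eqref{errors}. This yields $V\bar\nu\ge1-6\epsilon$, which proves \eqref{lower1}.

\subsection*{Step 5: Arbitrary policies}
For integers $y$, let
\[
\kappa(y)=\Big(1-\frac{y^+}{2L}-\frac{y^-}{2\epsilon L}\Big)^+ .
\]
Let $\Psi$ vanish for all sufficiently negative $y$ and satisfy $\Psi(y+1)-2\Psi(y)+\Psi(y-1)=\kappa(y)$. Its increments are nonnegative and at most
\[
\sum_y\kappa(y)\le1+L+\epsilon L\le(1+2\epsilon)L .
\]
The drift of $\Psi(Z)$ is
\[
\lambda_1\kappa(Z)+(\lambda_1-\mu b)\big(\Psi(Z)-\Psi(Z-1)\big).
\]
Among the other jumps, only rejections and ends of episodes lower $\Psi(Z)$. Averaging over $[0,T_j]$ and using \eqref{errors} gives
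\begin{align*}
(1+2\epsilon)L(\bar\nu+\overline R+\Delta)&\ge\lambda_1\Big(1-\frac{\avg q}{2L}-\frac{\avg I}{2\epsilon L}\Big)\\
&\ge\frac{\lambda_1(1-\epsilon)}2 .
\end{align*}
By \eqref{errors} again,
\[
V\bar\nu\ge\frac{1-\epsilon}{2(1+2\epsilon)}-\epsilon^2\ge\frac{1-6\epsilon}2 .
\]
This proves \eqref{lower2}.

\section*{Appendix D--- Proof of Theorem \ref{thm:varying}}
Let $r=L/(L+1)$ and $\omega(q)=(1-r)r^q$, with $\omega(-1)=0$. Note that $rc(t)=\lambda(t)$. Let $\Pi_t$ be the law of the residual service times at time $t$ in the $M_t/G/\infty$ queue. By the marking and mapping theorems, they form a Poisson point process of total mean $a(t)$.

The queue length and the residual service times together form a time-inhomogeneous Markov process. We claim that its law at time $t$ is $\omega\otimes\Pi_t$. This holds at $t=0$. As in Appendix A, it suffices to show that a step of length $h$ carries $\omega\otimes\Pi_t$ to $\omega\otimes\Pi_{t+h}+o(h)$, uniformly in $t$.

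Under $\Pi_t$, the requests that finish during $(t,t+h]$ are independent of those that remain in service. The looks they cause, together with the looks at ends of setups, form a Poisson process on $(t,t+h]$. It is independent of $Q(t)$ and of the remaining requests. Its rate at time $u$ is
\[
\min\{d(u),c(u)\}+\nu(u)+o(1)=c(t)+o(1).
\]
The error is uniform because $\lambda$ is bounded and uniformly continuous and $\Pr[S\le h]\to0$. Up to probability $o(h)$, the step contains at most one arrival or look, and no request both starts and finishes in it.

Write $\lambda$ and $c$ for their values at $t$. Up to a total error of $o(h)$, the probability that no service starts and $Q(t+h)=q$ is
\begin{multline}\label{nostart}
(1-\lambda h-ch)\omega(q)+\lambda h\,\omega(q-1)+ch\,\omega(0)1\{q=0\}\\
=(1-\lambda h)\,\omega(q).
\end{multline}
The probability that one service starts and $Q(t+h)=q$ is
\begin{equation}\label{start}
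ch\,\omega(q+1)=\lambda h\,\omega(q),
\end{equation}
and the starting time is uniform on $(t,t+h]$ up to a vanishing error.

So, up to $o(h)$, $Q(t+h)$ has law $\omega$, and a fresh request joins those remaining in service independently with probability $\lambda h$. This is one step of the $M_t/G/\infty$ queue, which proves the claim and the theorem.

For Remark \ref{rem:half}, take the stationary $M/G/\infty$ law and let $\omega$ be uniform on $\{0,\ldots,H\}$. Completions cause looks at rate $c=\lambda$, and \eqref{nostart} holds for $0\le q\le H$. The left side of \eqref{start} becomes
\[
\lambda h\,\omega(q+1)+\lambda h\,\omega(H)1\{q=H\},
\]
which again equals $\lambda h\,\omega(q)$. The same argument shows that the product law is stationary.

\end{document}
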